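# The price of the FIR structure in experiment design for maximum correntropy regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bako's error bound for the maximum correntropy estimator depends on the regressors through their smallest norm and a richness measure of their directions. We ask how good these two quantities can be at the same time, for $N$ regressors in $\mathbb R^n$, $n\ge3$, under a power constraint. Freely chosen regressors approach the ideal guarantee at the optimal rate $N^{-n/(2n-2)}$. For the regressors of a finite impulse response (FIR) system, the optimal rate is the slower $N^{-n/(3n-4)}$. The loss comes from a trade-off between richness and the fluctuation of the regressor norms, which we determine over its whole range. All rates are sharp up to logarithmic factors, and they also govern an identifiability criterion that involves no estimator.

## 1. Introduction

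The number of outliers that an estimator can withstand depends on the experiment that produced the data. For the maximum correntropy estimator (MCE), Bako [1] quantified this dependence. His bound improves with the smallest regressor norm $r_x$ and with a measure $\rho_\alpha(X)$ of how well the regressors occupy all directions.

In system identification the user often chooses the input, and would then like both quantities to be large. The usual test signals do not achieve this. Gaussian white noise gives isotropic directions, but $r_x$ tends to zero. A binary signal gives regressors of equal norm, but at most $2^n$ directions. This paper determines the best compromise.

**Contribution.** We answer three questions. Logarithmic factors are omitted in this summary.

- *How close can an FIR experiment come to the ideal guarantee?* The smallest possible gap is $N^{-n/(3n-4)}$, against $N^{-n/(2n-2)}$ for static regression (Theorem 6).
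- *What causes the difference?* An FIR regressor cannot move quickly through the sphere without changing its norm. If its mean relative change of energy per sample is at most $\tau$, the smallest possible richness deficit is
$$\max\{N^{-n/(2n-2)},\ (1+\tau N)^{-n/(2n-4)}\}$$
(Theorem 5).
- *Could another estimator avoid the loss?* When the regressor norms are bounded, the same exponents govern the largest proportion of outliers under which distant parameters remain distinguishable (Corollary 7).

Outlier correction with random FIR inputs is analysed in [14]. Walks in de Bruijn graphs are an established way of generating inputs for information-matrix criteria [7], and we borrow that device.

The closest mathematical results belong to discrepancy theory. Beck found the exponent $n/(2n-2)$ for the cap discrepancy of points on the sphere, with an upper bound by stratified sampling [2, 3]. Skriganov extended the mean square bounds to projective spaces [13]. Lower bounds for curves are given by Drmota [8] and by Bilyk and Brauchart [5]. These lower bounds do not distinguish an excess of points from a shortage, whereas $\rho_\alpha(X)$ sees only shortages, so they do not limit richness. One-sided irregularities were studied in [4]. The one-sided estimate needed here, for directions lying on short curves, is proved below.

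**Outline.** Section 2 states the design problem. Section 3 constructs the inputs, proves the lower bound and derives the main results. Section 4 concludes.

**Notations.** Throughout, $n\ge3$ and $d=n-1$. The Euclidean norm is $|\cdot|$, and $\sigma$ is the uniform probability measure on the unit sphere $\mathbb S^d\subset\mathbb R^n$. We fix a compact interval $J\subset(0,1)$ of positive length. Constants, including those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $n$ and $J$. The number $N$ is assumed to exceed such a constant.

## 2. Robust experiment design problem

### 2.1 The system and the error bound

Consider the data
$$y_t=x_t^\top\theta^o+v_t,\qquad t=1,\dots,N,$$
with nonzero regressors, and let $X=[x_1\ \cdots\ x_N]$. In a *static design* the columns of $X$ are arbitrary. In an *FIR design*, $x_t=[u_t\ \cdots\ u_{t-n+1}]^\top$ for some real input $u_{2-n},\dots,u_N$. Following [1], put $\tilde x_t=x_t/|x_t|$ and
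$$r_x=\min_t|x_t|,\qquad \rho_\alpha(X)=\min_{|\eta|=1}\frac1N\,\#\{t:|\tilde x_t^\top\eta|\ge\alpha\}.$$

We recall the bound of [1] for the Laplacian kernel. Let $\theta^\star$ maximize $\sum_t\exp(-\gamma|y_t-x_t^\top\theta|)$. Let $f$ be the proportion of samples with $|v_t|\le\varepsilon$, and let $a=e^{-\gamma\varepsilon}$. Whenever the denominator below is positive,
$$|\theta^\star-\theta^o|\le\frac1{\gamma\alpha r_x}\ln\frac{\rho_\alpha(X)-(1-f)}{\rho_\alpha(X)-(1+a)(1-af)}.\tag{1}$$
With $\beta=\alpha r_x$, the design enters (1) only through the curve $\beta\mapsto\rho_{\beta/r_x}(X)$, and a higher curve gives a better bound. The same is true for the other kernels in [1].

### 2.2 The ideal richness curve

For a unit vector $\eta$, let
$$\bar\rho_\alpha=\sigma\{x:|x^\top\eta|\ge\alpha\}=c_n\int_{\min(\alpha,1)}^1(1-a^2)^{(n-3)/2}\,da.$$
Averaging over $\eta$ shows that $\rho_\alpha(X)\le\bar\rho_\alpha$. The function $\bar\rho$ is Lipschitz, and
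$$\bar\rho_\beta-\bar\rho_{\beta/r}\asymp1-r\qquad(\beta\in J,\ 0<r\le1).\tag{2}$$
Impose the power constraint
$$\frac1N\sum_t|x_t|^2\le1.\tag{3}$$
Then $r_x\le1$, so the curve of every design lies below $\bar\rho$. Define the *richness deficit* and the *gap* by
$$\delta(X)=\sup_{\alpha\in J}\big[\bar\rho_\alpha-\rho_\alpha(X)\big],\qquad G(X)=\sup_{\beta\in J}\big[\bar\rho_\beta-\rho_{\beta/r_x}(X)\big].$$
We use an interval of levels because the best level in (1) depends on the proportion of outliers, which is unknown when the input is chosen.

**Problem.** Find the order of the smallest gap attainable under (3) by an FIR design, and compare it with that of static designs.

## 3. Richness properties of FIR designs

### 3.1 Ripple and coverage of the sphere

Write $e_t=|x_t|^2$ and define the *ripple*
$$\operatorname{rip}(X)=\frac1N\sum_{t=2}^N\frac{|e_t-e_{t-1}|}{\max(e_t,e_{t-1})}.$$
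Let $S_h$ be the set of points of $\mathbb S^d$ within distance $h$ of some $\pm\tilde x_t$. The relevant resolution will be
$$H(N,\tau)=\max\{N^{-1/(n-1)},\ (1+\tau N)^{-1/(n-2)}\}.$$

**Lemma 1.** *Let $0<h\le1$. Every design satisfies $\sigma(S_h)\lesssim Nh^d$. An FIR design with $\operatorname{rip}(X)\le\tau$ also satisfies*
$$\sigma(S_h)\lesssim\big[(1+\tau N)h^{d-1}\big]^{1/3}.$$

**Proof.** The first claim is a union bound. For the second, store $u_t^2,\dots,u_{t-n+1}^2$ in a vector $q_t\in\mathbb R^n$, placing $u_k^2$ at position $k\bmod n$. Then
$$\|q_t\|_1=e_t,\qquad \|q_t-q_{t-1}\|_1=|u_t^2-u_{t-n}^2|=|e_t-e_{t-1}|.$$
Consequently
$$\Big\|\frac{q_t}{e_t}-\frac{q_{t-1}}{e_{t-1}}\Big\|_1\le\frac{2|e_t-e_{t-1}|}{\max(e_t,e_{t-1})}.$$
The points $q_t/e_t$ therefore lie on a polygonal line of length at most $2\tau N$ in the $d$-dimensional simplex.

Squaring the coordinates maps $S_h$ into the $2h$-neighbourhood of the coordinate permutations of this line. In the simplex, that neighbourhood has volume $O((1+\tau N)h^{d-1})$. The image of $\sigma$ has density proportional to $\prod_ip_i^{-1/2}$, which belongs to $L^{3/2}$. Hölder's inequality concludes. ∎

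### 3.2 Construction of rich inputs

**Proposition 2.** *For every $\tau\in[0,1]$ there is an FIR design with $\max_te_t\le(1+\tau)\min_te_t$ and*
$$\sup_{0<\alpha<1}\big[\bar\rho_\alpha-\rho_\alpha(X)\big]\lesssim H(N,\tau)^{n/2}\sqrt{\ln N}.$$

We first show how to turn a list of vectors into an input.

**Lemma 3.** *Suppose that consecutive vectors in a list $w_1,\dots,w_L\in\mathbb R^n$ differ in at most one entry. Then some input has $nL$ regressors which are, up to order, the $n$ cyclic shifts of each $w_k$.*

**Proof.** Regard $(a_1,\dots,a_n)$ as an edge from $(a_2,\dots,a_n)$ to $(a_1,\dots,a_{n-1})$. The shifts of $w_k$ form a closed walk. Its vertices are obtained by deleting one entry of $w_k$ and reading the others cyclically, so the walks of $w_k$ and $w_{k+1}$ share a vertex. Their union is a connected multigraph with equal in- and out-degrees. The edges of an Eulerian circuit are the successive regressors of an input. ∎

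**Proof of Proposition 2.** We join random anchor points by staircases that stay close to the sphere. The staircases bias the distribution of directions, and we choose the laws of the anchors to cancel this bias exactly. The parameters are a large integer $M$, an even integer $s\ge2$, and an integer $q$ that will depend only on $n$. Put $h=M^{-1/d}$.

*Step 1: cells.* Partition $\mathbb S^d$ into cells $A_1,\dots,A_M$ of measure $1/M$ and diameter $O(h)$ [10]. Call two cells adjacent if their closures meet. This graph is connected and has bounded degree. Cells at distance $O(h)$ are joined by a chain of $O(1)$ adjacent cells, found along a geodesic.

The cube of a connected graph with at least three vertices is Hamiltonian [9]. We may therefore number the cells cyclically so that $A_i$ and $A_{i+1}$ are at distance $O(h)$.

Choose a symmetric stochastic matrix $(p_{ij})$ with $p_{ij}\gtrsim1$ when the cells are equal or adjacent, and $p_{ij}=0$ otherwise. The probability densities $\upsilon_i=M\sum_jp_{ij}1_{A_j}$ satisfy $\sum_i\upsilon_i=M$, and $\upsilon_i\asymp M$ on its support.

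*Step 2: the list.* Draw independent anchors $z_i$ with densities $\pi_i$, to be chosen with $|\pi_i-\upsilon_i|\le\upsilon_i/2$. For fixed $i$ and $0\le k\le s$, let $b_k$ be the direction of $(1-k/s)z_i+(k/s)z_{i+1}$. Pass from $b_k$ to $b_{k+1}$ by replacing the entries one at a time. This gives $ns$ *link vectors* leading from $z_i$ to $z_{i+1}$, each of norm $1+O(h/s)$.

For $i=1,\dots,M$, list $qns$ copies of $z_i$, followed by these link vectors. Lemma 3 yields an input with $n^2(q+1)sM$ regressors.

*Step 3: density of the links.* Let $\mathcal T_i(\pi_i,\pi_{i+1})$ be the law of the direction of a uniformly chosen vector of the $i$th link. It is bilinear in its arguments and supported within $O(h)$ of $A_i$. We claim that it has a density, with
$$\|\mathcal T_i(\pi,\pi')\|_\infty\lesssim\|\pi\|_\infty\|\pi'\|_\infty/M\tag{4}$$
for bounded $\pi,\pi'$ carried by the supports of $\upsilon_i,\upsilon_{i+1}$.

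Take a link vector between $b_k$ and $b_{k+1}$, where $k+1\le s/2$. At $z_i=z_{i+1}$, the derivative of its direction with respect to $z_i$ is the compression to the tangent space of a diagonal matrix with entries in $[1/2,1]$. The second derivatives are uniformly bounded. Hence, for small $h$ and fixed $z_{i+1}$, the direction is a uniformly bi-Lipschitz function of $z_i$. Its density is thus $O(\|\pi\|_\infty\|\pi'\|_1)$. For $k\ge s/2$, exchange the two anchors. Both supports have measure $O(1/M)$, which proves (4).

*Step 4: cancellation of the bias.* Let $f$ be bounded, of mean zero, and supported within $O(h)$ of $A_i$. With $c_j=\int_{A_j}f\,d\sigma$,
$$f=\sum_j(f-Mc_j)1_{A_j}+\sum_jMc_j(1_{A_j}-1_{A_i}).$$
Telescope each difference along a fixed short chain of adjacent cells. This gives linear maps $L_{ij}$ such that
$$f=\sum_jL_{ij}f,\qquad\int L_{ij}f\,d\sigma=0,\qquad|L_{ij}f|\lesssim\frac{\|f\|_\infty}M\,\upsilon_j,$$
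and $L_{ij}=0$ unless the two cells are at distance $O(h)$. Consider the equations
$$\pi_j=\upsilon_j-\frac1q\sum_iL_{ij}\big(\mathcal T_i(\pi_i,\pi_{i+1})-\upsilon_i\big).$$
By (4), for a large constant $q$ the right side preserves the families of probability densities with $|\pi_j-\upsilon_j|\le\upsilon_j/2$, and is a contraction in the norm $\max_j\|\pi_j\|_\infty$. Use its fixed point. Summing over $j$ gives
$$q\sum_j\pi_j+\sum_i\mathcal T_i(\pi_i,\pi_{i+1})=(q+1)M.$$
Thus the expected empirical distribution of the directions in the list is exactly $\sigma$. Cyclic shifts preserve $\sigma$, so the same holds for the regressors.

*Step 5: concentration.* Fix $\eta$ and $\alpha$, and let $Y$ be the proportion of regressors with $|\tilde x_t^\top\eta|\ge\alpha$. Its mean is $\bar\rho_\alpha$. Changing $z_i$ changes $Y$ by $O(1/M)$. It has no effect unless a cyclic shift of $A_i$ lies within $O(h)$ of $\{x\in\mathbb S^d:|x^\top\eta|=\alpha\}$, which occurs for $O(Mh)$ indices.

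The squared influences therefore sum to $O(h/M)=O(h^n)$. The bounded differences inequality [11] gives
$$\Pr(Y<\bar\rho_\alpha-a)\le\exp(-ca^2/h^n).$$
Take a union bound over a $1/N$-net of directions and levels. For some choice of anchors, $Y\ge\bar\rho_\alpha-O(h^{n/2}\sqrt{\ln N})$ throughout the net.

If $|\eta-\eta'|\le1/N$ and $\alpha'\ge\alpha+1/N$, the count for $(\eta,\alpha)$ is at least that for $(\eta',\alpha')$. Since $\bar\rho$ is Lipschitz, the estimate extends to all pairs with an extra error $O(1/N)$.

*Step 6: parameters.* Write $H=H(N,\tau)$. If $H$ exceeds a small constant, a constant input proves the proposition. Otherwise $\tau N\ge1$, and we take
$$s=2\lceil C_1NH^d\rceil,\qquad M=\Big\lceil\frac N{n^2(q+1)s}\Big\rceil.$$
Since $NH^d\ge1$, we have $h\asymp C_1^{1/d}H$ and
$$h/s\lesssim C_1^{1/d-1}H^{1-d}/N\le2C_1^{1/d-1}\tau.$$
A large constant $C_1$ gives the condition on the norms. Finally, keeping only the first $N$ regressors changes each proportion by $O(1/M)=O(h^{n/2})$. ∎

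### 3.3 Poor coverage forces a richness deficit

Let $R$ be the power of two in $[\ln^3N,\,2\ln^3N)$.

**Proposition 4.** *Let $X$ be any design. If $1/N\le h\le1$ and $\sigma(S_h)\le R^{-2n}$, then*
$$\delta(X)\gtrsim R^{-4n}h^{n/2}.$$

The proof treats the counting error in a cap as a wave, with the radius of the cap as time. Adding $\delta(X)$ makes this wave nonnegative. With it as a weight, packets travelling in different directions are almost orthogonal. The frequency boxes below are the standard ones for wave propagation [12].

**Proof.** Call a quantity *negligible* if it is $O(N^{-k})$ for every fixed $k$. An example is $N^Ce^{-c\sqrt R}$.

A *cutoff* is a compactly supported function with $|\partial^jf|\le C^{|j|+1}(j!)^2$ for all multi-indices $j$. This Gevrey class contains bump functions and is stable under products. Its members satisfy $|\hat f(\xi)|\lesssim e^{-c\sqrt{|\xi|}}$, where $\hat f(\xi)=\int f(y)e^{-iy^\top\xi}dy$. Fix an even cutoff $\zeta$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

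Below, $K$ ranges over powers of two, and $d\omega$ is the uniform probability measure on $\mathbb S^{d-1}$.

*Step 1: a nonnegative wave.* Let $\mu$ be the empirical probability measure of the $2N$ points $\pm\tilde x_t$. Put
$$\nu=\mu-\sigma,\qquad\Delta=\delta(X)+N^{-n}.$$
For $\alpha\in J$, the function $\eta\mapsto\nu\{x:x^\top\eta\ge\alpha\}+\Delta$ is nonnegative and has mean $\Delta$.

Transfer sets and measures to $\mathbb R^d$ through the stereographic map $y\mapsto(2y,1-|y|^2)/(1+|y|^2)$. If $\eta=(\eta',\eta_n)$ and $\alpha+\eta_n>0$, the cap becomes the closed ball $B(z,r)$ with
$$z=\frac{\eta'}{\alpha+\eta_n},\qquad r=\frac{\sqrt{1-\alpha^2}}{\alpha+\eta_n},\qquad\frac\alpha{\sqrt{1-\alpha^2}}=\frac{1+|z|^2-r^2}{2r}.$$
This change of parameters is a diffeomorphism. Choose $r_0$ so that $|z|=r=r_0$ corresponds to the midpoint of $J$. Then choose $0<b<r_0/4$ so that $\alpha\in J$ whenever $|r-r_0|\le b$ and $||z|-r_0|\le4b$.

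Write $B=B(0,b)$. By averaging over rotations of the design, we may assume that no atom is sent to infinity and that
$$\mu(B(0,b/2))\gtrsim1.\tag{5}$$

Take a cutoff $\chi\ge0$ of integral $1$, supported in $|r-r_0|\le b$. Take a cutoff $\chi_1\ge0$, equal to $1$ for $||z|-r_0|\le3b$ and supported in $||z|-r_0|\le4b$. Define
$$W(z,r)=\chi(r)\chi_1(z)\big[\nu(B(z,r))+\Delta\big].$$
Then $W\ge0$ and $\int W\lesssim\Delta$. Moreover
$$|\hat W(\xi,\xi_0)|\lesssim\exp\Big(-c\,\big||\xi|-|\xi_0|\big|^{1/2}\Big).\tag{6}$$

To verify (6), note that the transform of $\chi(r)\nu(B(z,r))$ is
$$\hat\nu(\xi)\int\chi(r)r^d\,\mathsf j(r|\xi|)e^{-ir\xi_0}dr,\qquad\mathsf j(a)=(2\pi/a)^{d/2}J_{d/2}(a).$$
Splitting the Bessel function into Hankel functions gives $\mathsf j(a)=e^{ia}\mathsf j_+(a)+e^{-ia}\mathsf j_-(a)$, with $\mathsf j_\pm$ holomorphic and bounded for $\operatorname{Re}a\ge r_0/2$. By Cauchy's estimates, the functions $\chi(r)r^d\mathsf j_\pm(r|\xi|)$ are cutoffs uniformly in $|\xi|\ge1$. The same holds for $\chi(r)r^d\mathsf j(r|\xi|)$ when $|\xi|\le1$. Since $|\hat\nu|\le2$, this transform obeys (6). Convolution with $\hat\chi_1$ preserves the bound with a smaller $c$, and the term $\Delta\chi\chi_1$ also obeys it.

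Define the ray integrals
$$T_\omega(y)=\int W(y+r\omega,r)\,dr\ge0.$$
They satisfy $\int T_\omega\lesssim\Delta$ and $\hat T_\omega(\xi)=\hat W(\xi,-\xi_\parallel)$, where $\xi=\xi_\parallel\omega+\xi_\perp$ is the orthogonal decomposition. For $K\ge R$,
$$\hat T_\omega(\xi)\text{ is negligible when }|\xi_\parallel|\le2K\text{ and }|\xi_\perp|\ge\sqrt{RK}.\tag{7}$$
Indeed, in that region $|\xi|-|\xi_\parallel|\ge|\xi_\perp|^2/(|\xi_\perp|+4K)\ge R/5$.

*Step 2: almost orthogonality.* Let $\Lambda=\Lambda_{K,\omega}$ multiply by $K$ along $\omega$ and by $\sqrt{RK}$ on $\omega^\perp$. Write $f_{K,\omega}(y)=\det\Lambda\cdot f(\Lambda y)$, and put
$$\vartheta=\sqrt{R/K},\qquad\Psi(y)=(1+|y|)^{-d-2}.$$
For $R\le K\le N^2$, call $\psi$ *$(K,\omega)$-admissible* if $|\psi|\le\Psi_{K,\omega}$ and $\hat\psi$ is supported in
$$K/4\le|\xi_\parallel|\le2K,\qquad|\xi_\perp|\le2K\vartheta.$$
The *packet* at $y$ with direction $\omega$ is $P(z,r)=\psi(y-z+r\omega)$. It satisfies $\int WP=(T_\omega*\psi)(y)$.

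Let $P,P'$ be packets with the same $K$ and with directions at distance $\ell$. The transform of $P\overline{P'}$ is a measure of total variation $O(K^{2d})$. It is carried by points $(\xi-\xi',a'-a)$, where $\xi,\xi'$ lie in the respective boxes, $a=\omega^\top\xi$ and $a'=\omega'^\top\xi'$. Expanding the square gives
$$|\xi-\xi'|^2-(a-a')^2=aa'\ell^2+O\big(K^2(\ell\vartheta+\vartheta^2)\big).$$
If $\ell\ge C_0\vartheta$ for a large constant $C_0$, it follows that $\big||\xi-\xi'|-|a-a'|\big|\gtrsim K\ell^2\ge R$. By (6), $\int WP\overline{P'}$ is then negligible.

Partition $\mathbb S^{d-1}$ into the Voronoi cells $\Omega_j$ of a maximal $\vartheta$-separated set $\{\omega_j\}$. Let $V$ be a superposition of packets at scale $K$, with coefficients of total variation $O(1)$. Let $V_j$ be the part with directions in $\Omega_j$. Each cell is within $C_0\vartheta$ of only $O(1)$ others. Since $W\ge0$, the Cauchy–Schwarz inequality gives
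$$\Big|\int WV\Big|^2\le\int W\int W|V|^2\lesssim\Delta\sum_j\int W|V_j|^2+\text{negligible}.\tag{8}$$

*Step 3: a maximal estimate.* Define
$$\mathcal M(y)=\sup_{R\le K\le N^2,\ \omega}(T_\omega*\Psi_{K,\omega})(y),\qquad F_K(y)=\sup_{\omega,\psi}|(T_\omega*\psi)(y)|,$$
where $\psi$ is $(K,\omega)$-admissible. We prove that the finite number $\mathcal A=\int_B\mathcal M$ satisfies
$$\mathcal A\lesssim R^{d+3}\Delta.\tag{9}$$

First we bound $F_K$ in terms of $\mathcal A$. As a supremum of continuous functions, $F_K$ is an increasing limit of maxima over finite subfamilies. For such a subfamily, choose measurably a maximizing packet $P_y$ at each $y\in B$, with direction $\omega_y$. Adjust its phase so that $\int WP_y\ge0$, and put $V=\int_BP_y\,dy$.

For $\omega\in\Omega_j$, the norms $|\Lambda_{K,\omega}\,\cdot|$ and $|\Lambda_{K,\omega_j}\,\cdot|$ are comparable, and $|\Lambda_{K,\omega_j}(\omega-\omega_j)|\lesssim R$. Thus, on the support of $W$,
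$$|P_y(z,r)|\lesssim R^{d+2}\Psi_{K,\omega_j}(y-z+r\omega_j)\qquad(\omega_y\in\Omega_j).$$
Integrating in $y$ gives $|V_j|\lesssim R^{d+2}$ there. Also $\sum_j\int W|V_j|\le\mathcal A$. By (8) and monotone convergence,
$$\int_BF_K\lesssim(R^{d+2}\Delta\mathcal A)^{1/2}+\text{negligible}.\tag{10}$$

Next we bound $\mathcal M$ in terms of the $F_K$. Fix a Schwartz function $\varphi\ge0$, at least $1$ on the unit ball, with $\hat\varphi$ supported in the unit ball. If $|\Lambda_{K,\omega}y|\le2^{j/2}$, then $|\Lambda_{K/2^j,\omega}y|\le1$. The determinants of these maps differ by the factor $2^{j(d+1)/2}$. Therefore
$$\Psi_{K,\omega}\lesssim\sum_{j\ge0}2^{-j/2}\varphi_{K/2^j,\omega},$$
and it suffices to bound $T_\omega*\varphi_{K,\omega}$ for $K\le N^2$. For $K\le R$, it is $O(R^d\Delta)$.

For $K>R$, split $\widehat{\varphi_{K,\omega}}$ using the identity, valid on its support,
$$1=\zeta(\xi_\parallel/R)+\sum_{R<K'\le K}\big[\zeta(\xi_\parallel/K')-\zeta(2\xi_\parallel/K')\big].$$
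Multiply each piece by $\zeta(|\xi_\perp|/\sqrt{RK'})$, with $K'=R$ for the first one. By (7), this changes the convolution with $T_\omega$ negligibly.

The first piece now has frequencies $O(R)$ and contributes $O(R^d\Delta)$. After rescaling by $\Lambda_{K',\omega}$, the other pieces form a bounded family in $C_c^\infty$. Their kernels are thus bounded multiples of $(K',\omega)$-admissible ones. Hence
$$\mathcal M\lesssim R^d\Delta+\sum_{R<K\le N^2}F_K.$$
With (10), this gives $\mathcal A\lesssim R^d\Delta+\ln N\,(R^{d+2}\Delta\mathcal A)^{1/2}$, and (9) follows.

*Step 4: one frequency band.* Put
$$\lambda=R^{3d+5}\Delta,\qquad E=\{y\in B:\mathcal M(y)\le\lambda\}\setminus S_h.$$
By (9) and the hypothesis, $B\setminus E$ has volume $O(R^{-2n})$. Fix a continuous function $g_0$ with $1_{B(0,b/2)}\le g_0\le1_B$, and let $g=g_01_E$.

Let $\hat\phi$ be a fixed cutoff supported in $1/2\le|\xi|\le2$, and put $\hat\phi_K(\xi)=\hat\phi(\xi/K)$. We claim that, for $R^2\le K\le N^2$ and each coordinate $\omega^{(l)}$ of $\omega$,
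$$\Big|\iint\omega^{(l)}\,T_\omega\,(\phi_K*g)\,dy\,d\omega\Big|\lesssim\vartheta^{d-1}(R^{d+2}\lambda\Delta)^{1/2}.\tag{11}$$

By (7), we may replace $\phi_K*g$ by $g_\omega=\psi_\omega*g$, where $\hat\psi_\omega=\hat\phi_K\,\zeta(|\xi_\perp|/(K\vartheta))$. After rescaling by $\Lambda$, these multipliers are cutoffs with uniform constants. Thus $\psi_\omega$ is a bounded multiple of an admissible kernel, and
$$|\psi_\omega(y)|\lesssim\det\Lambda\cdot e^{-c\sqrt{|\Lambda y|}}.\tag{12}$$
Apply (8) to $V(z,r)=\int\omega^{(l)}g_\omega(z-r\omega)\,d\omega$. The Cauchy–Schwarz inequality on each $\Omega_j$ gives
$$\sum_j\int W|V_j|^2\lesssim\vartheta^{d-1}\iint T_\omega|g_\omega|^2\,dy\,d\omega.$$
The frequency support of $g_\omega$ implies $g_\omega=g_\omega*f_{K,\omega}$ for a fixed Schwartz function $f$. Hence $|g_\omega|^2\lesssim|g_\omega|^2*\Psi_{K,\omega}$, and we may replace $T_\omega$ on the right by $a_\omega=T_\omega*\Psi_{K,\omega}$.

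If $|\Lambda(y-y')|\le R$ for some $y'\in E$, then
$$a_\omega(y)\le(1+R)^{d+2}a_\omega(y')\lesssim R^{d+2}\lambda.$$
At all other points $g_\omega$ is negligible by (12), while $\int a_\omega\lesssim\Delta$.

Finally, a given frequency lies in the support of $\hat\psi_\omega$ only for a set of directions of measure $O(\vartheta^{d-1})$. Plancherel's theorem therefore gives $\int\|g_\omega\|_2^2\,d\omega\lesssim\vartheta^{d-1}$. These estimates prove (11). The negligible errors are absorbed because $\Delta\ge N^{-n}$.

*Step 5: recovering $\nu$.* For $|y|\le2b$, we have $\chi_1(y+r\omega)=1$ whenever $\chi(r)\ne0$. Also $|v+r\omega|\le r$ if and only if $\omega^\top v\le-|v|^2/(2r)$. Integrating $\omega$ over this cap of directions gives
$$\int\omega\,T_\omega(y)\,d\omega=(\kappa*\nu)(y)\qquad(|y|\le2b),\tag{13}$$
where
$$\kappa(v)=-c_d\frac v{|v|}\int\chi(r)\Big(1-\frac{|v|^2}{4r^2}\Big)_+^{(d-1)/2}dr,\qquad c_d>0.$$
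The last integral is compactly supported in $v$ and equals $1$ at the origin. It is smooth near the origin, and the substitution $r=|v|a$ shows that it is smooth elsewhere.

Since $d\ge2$, $\operatorname{div}\kappa$ is therefore $|v|^{-1}$ times a $C_c^\infty$ function that does not vanish at $0$. The transform of $|v|^{-1}$ is a nonzero multiple of $|\xi|^{1-d}$. Consequently, for $|\xi|\ge1$,
$$i\xi^\top\hat\kappa(\xi)=c_0|\xi|^{1-d}(1+e(\xi)),\qquad c_0\ne0,\qquad|\partial^je(\xi)|\le C_j|\xi|^{-1-|j|}.$$

Let $Z_K$ be the Fourier multiplier $\zeta(|\xi|/K)$, and take the vector-valued cutoff
$$\hat\phi(\xi)=-ic_0^{-1}\xi|\xi|^{d-1}\big[\zeta(|\xi|)-\zeta(2|\xi|)\big].$$
On the band $|\xi|\asymp K$, the term $e$ gives a kernel of $L^1$ norm $O(1/K)$. Hence
$$\int g\,(Z_K-Z_{K/2})\nu=K^d\int(\kappa*\nu)^\top(\phi_K*g)+O(1/K).$$
For $R^2\le K\le N^2$, the function $\phi_K*g$ has negligible $L^1$ norm outside $B(0,2b)$. Both sides of (13) are bounded on $\mathbb R^d$. We may thus substitute (13) and apply (11), obtaining
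$$\Big|\int g\,(Z_K-Z_{K/2})\nu\Big|\lesssim K^{n/2}R^{(5n+1)/2}\Delta+1/K.\tag{14}$$

*Step 6: comparison of two scales.* Let $K_1=R^2$, and choose $K_0\in[R^2/h,\,2R^2/h)$.

At the coarse scale, $\|Z_{K_1}\nu\|_\infty\lesssim R^{2d}$ and $\|g-g_0\|_1\lesssim R^{-2d-2}$. Moreover $Z_{K_1}g_0\to g_0$ uniformly as $N\to\infty$. Thus
$$\int g\,Z_{K_1}\nu=\int g_0\,d\mu-\int g_0\,d\sigma+o(1).$$
At the fine scale, every atom of $\mu$ is at distance at least $h/2$ from $E$, and $K_0h\to\infty$. Hence $Z_{K_0}g=o(1)$ uniformly on the atoms. Since $\sigma$ has a bounded, uniformly continuous density,
$$\int g\,Z_{K_0}\nu=-\int g_0\,d\sigma+o(1).$$
By (5), the difference between these two integrals is bounded away from zero. Summing (14) over $K_1<K\le K_0$ gives
$$1\lesssim K_0^{n/2}R^{(5n+1)/2}\Delta\lesssim h^{-n/2}R^{4n}\Delta.$$
As $h\ge1/N$, the term $N^{-n}$ in $\Delta$ can be dropped. ∎

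### 3.4 Main results

The preceding estimates determine the trade-off between ripple and richness.

**Theorem 5.** *For every $\tau\in[0,1]$, with the infimum taken over FIR designs,*
$$\frac{H(N,\tau)^{n/2}}{(\ln N)^{39n}}\ \lesssim\ \inf_{\operatorname{rip}(X)\le\tau}\delta(X)\ \lesssim\ H(N,\tau)^{n/2}\sqrt{\ln N}.$$
*The upper bound is attained under the stronger condition $\max_te_t\le(1+\tau)\min_te_t$.*

**Proof.** The upper bound is Proposition 2. For the lower bound, take $h=cR^{-18}H(N,\tau)$ with a small constant $c$. Then $h\ge1/N$ for large $N$. Use the estimate of Lemma 1 that corresponds to the larger term in $H$. Since $6(n-2)\ge2n$, either estimate gives $\sigma(S_h)\le R^{-2n}$. Proposition 4 now yields $\delta(X)\gtrsim R^{-13n}H(N,\tau)^{n/2}$. ∎

Optimizing the ripple solves the problem of Section 2.

**Theorem 6.** *Let $G_{\rm FIR}$ and $G_{\rm static}$ be the infima of $G(X)$ under (3), over FIR and static designs respectively. Then*
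$$\frac{N^{-n/(3n-4)}}{(\ln N)^{39n}}\ \lesssim\ G_{\rm FIR}\ \lesssim\ N^{-n/(3n-4)}\sqrt{\ln N},$$
*whereas*
$$\frac{N^{-n/(2n-2)}}{(\ln N)^{39n}}\ \lesssim\ G_{\rm static}\ \lesssim\ N^{-n/(2n-2)}\sqrt{\ln N}.$$

**Proof.** Put $\tau_*=N^{-n/(3n-4)}$. Then $H(N,\tau_*)\asymp N^{-2/(3n-4)}$, so $H(N,\tau_*)^{n/2}\asymp\tau_*$.

Take the input of Proposition 2 for $\tau_*$, scaled so that $\max_t|x_t|=1$. It satisfies (3) and $1-r_x\le\tau_*$. The FIR upper bound follows from (2) and
$$\bar\rho_\beta-\rho_{\beta/r_x}(X)=\big(\bar\rho_\beta-\bar\rho_{\beta/r_x}\big)+\big(\bar\rho_{\beta/r_x}-\rho_{\beta/r_x}(X)\big).$$

Conversely, let $X$ satisfy (3). Since $r_x\le1$, we have $G(X)\ge\delta(X)$, and (2) gives $G(X)\gtrsim1-r_x$. From $|e_t-e_{t-1}|\le(e_t-r_x^2)+(e_{t-1}-r_x^2)$ we also get
$$\operatorname{rip}(X)\le\min\{1,\ 2(1-r_x^2)/r_x^2\}\lesssim1-r_x.$$
Therefore
$$G(X)\gtrsim\max\{\delta(X),\operatorname{rip}(X)\}.\tag{15}$$
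If the ripple of an FIR design exceeds $\tau_*$, this proves the lower bound. Otherwise, Theorem 5 does.

For the static upper bound, normalize each column of the design given by Proposition 2 with $\tau=1$. For the static lower bound, use $G\ge\delta$, the first estimate of Lemma 1, and Proposition 4 with $h=cR^{-18}N^{-1/d}$. ∎

Theorem 5 shows that an FIR input can be as rich as the best static design, up to logarithms, but only with a ripple of about $N^{-1/(n-1)}$ or more. Such a ripple costs more through $r_x$ than it gains in richness. The optimal input therefore covers the sphere more coarsely and moves through it more slowly. The resulting orders are as follows.

| $n$ | Static gap | FIR gap |
|---|---|---|
| 3 | $N^{-3/4}$ | $N^{-3/5}$ |
| 4 | $N^{-2/3}$ | $N^{-1/2}$ |
| 8 | $N^{-4/7}$ | $N^{-2/5}$ |

As $n$ increases, the two exponents tend to $1/2$ and $1/3$.

### 3.5 A remark on arbitrary estimators

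The gap $G$ comes from a sufficient condition for one family of estimators. We now consider an exact criterion. Assume that $|x_t|\le1$ for all $t$, and that $|v_t|<\varepsilon$ except at $k$ or fewer samples. Two parameters $\theta,\theta'$ can produce the same outputs if and only if
$$\#\{t:|x_t^\top(\theta-\theta')|\ge2\varepsilon\}\le2k.$$
Indeed, each such sample must be an outlier for one of the two parameters, and at every other sample the midpoint of the two predictions suits both.

Hence all parameters at distance at least $2\varepsilon/\beta$ are distinguishable exactly when $2k<N\rho^*_\beta(X)$, where
$$\rho^*_\beta(X)=\min_{|\eta|=1}\frac1N\,\#\{t:|x_t^\top\eta|\ge\beta\}.$$

**Corollary 7.** *Theorem 6 remains true when (3) is replaced by $\max_t|x_t|\le1$ and $G$ is replaced by $G^*(X)=\sup_{\beta\in J}[\bar\rho_\beta-\rho^*_\beta(X)]$.*

**Proof.** We have $\rho_{\beta/r_x}\le\rho^*_\beta\le\rho_\beta$, so $\delta\le G^*\le G$. The designs used in Theorem 6 satisfy the new constraint, which gives the upper bounds. Averaging over $\eta$ and using (2), for any $\beta\in J$,
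$$G^*(X)\ge\frac1N\sum_t\big(\bar\rho_\beta-\bar\rho_{\beta/|x_t|}\big)\gtrsim\frac1N\sum_t(1-|x_t|).$$
Each summand of the ripple is at most $(1-e_t)+(1-e_{t-1})$, so $G^*(X)\gtrsim\operatorname{rip}(X)$. Thus (15) holds for $G^*$, and the lower bounds follow as before. ∎

## 4. Conclusion

For an FIR system, the two design quantities in the robustness bound of the MCE compete with each other. We have determined their trade-off and shown that the best inputs approach the ideal guarantee at the rate $N^{-n/(3n-4)}$, polynomially more slowly than static designs.

The results are asymptotic in $N$ for fixed $n$, and the logarithmic factors have not been optimized. The lower bounds require an interval of levels, although it may be arbitrarily short. The optimal rate at a single level known in advance is not settled here. Even the two-sided discrepancy at one radius is delicate, and the sharp bounds of [6] require arithmetic conditions on that radius.

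## References

1. L. Bako. Robustness analysis of a maximum correntropy framework for linear regression. *Automatica* 87, 2018. arXiv:1703.04829.
2. J. Beck. Sums of distances between points on a sphere: an application of the theory of irregularities of distribution to discrete geometry. *Mathematika* 31, 1984.
3. J. Beck. Some upper bounds in the theory of irregularities of distribution. *Acta Arithmetica* 43, 1984.
4. J. Beck. On a problem of W. M. Schmidt concerning one-sided irregularities of point distributions. *Mathematische Annalen* 285, 1989.
5. D. Bilyk and J. S. Brauchart. On the lower bounds for the spherical cap discrepancy. arXiv:2502.15984.
6. L. Brandolini, B. Gariboldi, G. Gigante and A. Monguzzi. Single radius spherical cap discrepancy on compact two-point homogeneous spaces. arXiv:2406.03830.
7. A. De Cock, M. Gevers and J. Schoukens. D-optimal input design for nonlinear FIR-type systems: a dispersion-based approach. *Automatica* 73, 2016. arXiv:1703.08401.
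8. M. Drmota. Irregularities of continuous distributions. *Annales de l'Institut Fourier* 39, 1989.
9. J. J. Karaganis. On the cube of a graph. *Canadian Mathematical Bulletin* 11, 1968.
10. P. Leopardi. Diameter bounds for equal area partitions of the unit sphere. *Electronic Transactions on Numerical Analysis* 35, 2009.
11. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
12. A. Seeger, C. D. Sogge and E. M. Stein. Regularity properties of Fourier integral operators. *Annals of Mathematics* 134, 1991.
13. M. M. Skriganov. Point distributions in compact metric spaces, III. Two-point homogeneous spaces. arXiv:1701.04545.
14. W. Xu, E.-W. Bai and M. Cho. Outliers and random noises in system identification: a compressed sensing approach. arXiv:1207.4104.
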